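# The best condition number of an inversion-free exact penalty-Lagrangian function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well conditioned a locally exact merit function can be when it is a smooth formula in first-order data and uses $q$ products with the constraint Jacobian. The test problems are quadratic, with $n$ variables and $m$ equality constraints. The singular values of the Jacobian lie in $[1/\kappa,1]$, and the Hessian has norm at most one and curvature at least $1/K$ on the null space. Let $2\le q\le\kappa$, $K\ge2$, $m\ge 3q+3$ and $\nu=\kappa/q$.

Suppose that the merit function never turns a nonoptimal stationary point into a local minimizer, and that it has $k\ge m$ auxiliary variables, with $n\ge 2m+14q(k+q)$. Then the best worst-case condition number at the solution has order $K\nu^3+\nu^4$. For $q=2$, this order is attained by reweighting and rescaling the function of Di Pillo, Liuzzi and Lucidi. With $n+m$ auxiliary variables the order drops to $K\nu^2$. We also find the sharp order when false minimizers are excluded only for Hessians of bounded norm.

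## 1. Introduction

We study merit functions for the problem

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad -1\le x_i\le 1,\ i=1,\dots,n, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are smooth, and the finite bounds have been scaled to $\pm1$. We write $L(x,\lambda)=f(x)+\lambda^Th(x)$.

Fletcher's exact penalty function [10] solves a linear system for the multipliers at every evaluation. The exact augmented Lagrangians of Di Pillo and Grippo [6] avoid this by treating the multipliers as variables; see also Bertsekas [1, Section 4.3]. Following [8], Di Pillo, Liuzzi and Lucidi [7] combine the two ideas for Problem (1). Their function has three attractive features:

- an evaluation needs two products with the Jacobian and no inversion;
- there are only $m$ auxiliary variables, because the $2n$ multipliers of the bounds are eliminated;
- for every value of the penalty parameter, a regular Karush-Kuhn-Tucker (KKT) pair that locally minimizes the function gives a local solution.

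They also argue that a finite number of penalty updates prevents ill-conditioning. We ask what condition number is compatible with these three features.

Eigenvalue estimates and penalty thresholds are known for particular functions, especially Fletcher's [4, 9, 11]. There are also lower bounds for algorithms. Strongly convex problems with affine constraints require order $\kappa\sqrt K$ Jacobian products per digit of accuracy [14, 15], where $\kappa$ and $K$ are the condition numbers of the Jacobian and the objective. A corresponding bound for randomized linear solvers is proved in [5]. For a merit function using $q$ products, these results correspond to a condition number $K\nu^2$, where $\nu=\kappa/q$. We know of no stronger lower bound for general merit functions.

We prove that, in the model below and for $n$ large relative to the number of auxiliary variables, the three features force a condition number of order

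$$K\nu^3+\nu^4 .$$

This order is attained. Giving up either the second or the third feature restores the order $K\nu^2$.

Norms are Euclidean or spectral, and $\circ$ is the componentwise product. We write $G[z]$ for a quadratic form and $G(z,z')$ for its symmetric bilinear form. The letters $c,C$ denote positive absolute constants, which may change from line to line. Throughout, $K\ge2$ and $2\le q\le\kappa$.

Let $\mathrm{QP}(H,A)$ be Problem (1) with $f(x)=\frac12x^THx$ and $h(x)=Ax$. The $m\times n$ matrix $A$ is *admissible* if its $m$ singular values lie in $[1/\kappa,1]$. The class $\mathcal C(\kappa,K)$ consists of the pairs $(H,A)$ such that $A$ is admissible, $H$ is symmetric, $\|H\|\le1$, and

$$x^THx\ge\|x\|^2/K\quad\text{for all }x\in\ker A.$$

Each of these problems has the unique solution $x=0$.

**Definition 1 (Merit function).** Let $y\in\mathbb R^k$ and $\zeta=(x,y,f(x),\nabla f(x),h(x))$. A merit function with $k$ auxiliary variables and $q$ products has the form

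$$b_j=A^{(j)}U_j(\zeta,b_1,\dots,b_{j-1}),\quad j=1,\dots,q,\qquad P(x,y)=\Psi(\zeta,b_1,\dots,b_q).$$

Here each $A^{(j)}$ is a prescribed one of $A=\nabla h(x)^T$ and $A^T$. The maps $U_j,\Psi$ are arbitrary continuously differentiable maps. They may depend on the dimensions and on the parameters $\kappa,K$ and $R$ (defined below), but not on the individual problem.

Every fixed scaling or reparametrization of the auxiliary variables is covered by this definition. With $m$ products one can form the Jacobian and factorize it, so we are interested in $q\ll m$.

**Definition 2 (Local exactness).** The function $P$ is *exact* if, for every $(H,A)\in\mathcal C(\kappa,K)$:

(a) it has a stationary point of the form $(0,\bar y)$;

(b) at every such point, the maps $U_j,\Psi$ are $C^2$ near their arguments and $\nabla^2P(0,\bar y)$ is positive definite;

(c) when a sufficiently small affine function is added to $f$, the stationary point near $(0,\bar y)$ given by the implicit function theorem has the perturbed solution as its $x$-component.

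We denote by $\chi(P)$ the supremum of the condition numbers of the Hessians in (b).

**Definition 3 (Safety).** Let $1\le R\le\infty$. The function $P$ is *$R$-safe* if the following holds for every admissible $A$ and every symmetric $H$ with $\|H\|\le R$: if some $(0,\bar y)$ is a local minimizer of $P$, then $0$ is a local solution of $\mathrm{QP}(H,A)$.

Thus $R$ is the factor by which the curvature may have been underestimated without creating a false minimizer. The third feature above corresponds to $R=\infty$, and we set $1/\infty=0$.

Section 2 gives the upper bounds. Section 3 builds test problems for an arbitrary merit function. Section 4 derives the main lower bound from safety, and Section 5 collects the results. Two technical proofs are deferred to Appendices A and B.

## 2. Three exact penalty-Lagrangian functions

All our upper bounds come from modifying the last term of the function of [7] and scaling its multipliers.

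### 2.1. The merit functions

With $g=\nabla_xL(x,\lambda)$, put

$$\rho_i=\frac{(1-x_i)^2g_i}{2+2x_i^2},\qquad \sigma_i=-\frac{(1+x_i)^2g_i}{2+2x_i^2},\qquad w_i=\frac{(1-x_i^2)^2}{2+2x_i^2},$$

and $\varphi=\nabla h^T(w\circ g)+\|h\|^2\lambda$. For $|x_i|<2$, define

$$P_0=L+\frac{\|h\|^2}{2\varepsilon}+\sum_i\min_{v\ge-1-x_i}\Big\{\rho_iv+\frac{v^2}{2\varepsilon(2+x_i)}\Big\}+\sum_i\min_{v\ge x_i-1}\Big\{\sigma_iv+\frac{v^2}{2\varepsilon(2-x_i)}\Big\}.$$

The function of [7], with unit barrier shifts, is $P_0+\|\varphi\|^2$. We take $\varepsilon=\beta/(400\kappa^2)$ and consider the following variants.

| Function | $\beta$ | Auxiliary variables |
|---|---|---|
| $P_1=P_0+2\beta\kappa^2\Vert\varphi\Vert^2$ | $\max\{1/K,1/\kappa\}$ | $y=\lambda/\kappa$ |
| $P_2=P_0+\beta\Vert w\circ g\Vert^2$ | $1/R$, for $R<\infty$ | $y=\lambda/(\kappa\sqrt R)$ |
| $P_3=P_0+\Vert w\circ g-p\Vert^2+\kappa^2\Vert\nabla h^Tp\Vert^2$ | $1/4$ | $y=(\lambda/\kappa,p)$, $p\in\mathbb R^n$ |

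Each uses at most two products. The added terms in $P_1$ and $P_2$ are classical [1, 6]. The one in $P_3$ is modelled on Björck's scaled augmented system for least squares [2].

### 2.2. The Hessian of $P_0$

Let $(\bar x,\bar\lambda)$ be a KKT pair of Problem (1), with $C^3$ data. Put

$$H=\nabla_x^2L(\bar x,\bar\lambda),\qquad A=\nabla h(\bar x)^T,\qquad W=\operatorname{diag}\{w(\bar x)\}.$$

Near this pair, $P_0$ is continuously differentiable and piecewise $C^2$. The Hessians of its pieces, computed in Appendix A, are

$$Q_J[d_x,d_\lambda]=d_x^THd_x+2d_\lambda^TAd_x-2r^Td_J+\frac{\|Ad_x\|^2+\|d_J\|^2}{\varepsilon}-\sum_{i\notin J}\varepsilon_ir_i^2. \tag{2}$$

Here $r=Hd_x+A^Td_\lambda$ and $0\le\varepsilon_i\le3\varepsilon$. The set $J$ consists of active bounds and contains all those with a positive multiplier. The vector $d_J$ equals $d_x$ on $J$ and is zero elsewhere. For $\mathrm{QP}(H,A)$ at the origin, $J=\emptyset$, $W=I/2$ and $\varepsilon_i=\varepsilon$.

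Let $\Delta$ be the norm of the orthogonal projection of $W^{1/2}r$ onto the range of $W^{1/2}A^T$.

**Proposition 2.1.** *Assume that $\|H\|\le1$, $\|A\|\le1$ and $AWA^T\succeq I/(2\kappa^2)$. Assume also that $d^THd\ge\|d\|^2/K$ for every $d\in\ker A$ that vanishes on the bounds with a positive multiplier. If $0<\beta\le1$ and $\varepsilon=\beta/(400\kappa^2)$, then*

$$Q_J+\beta\Delta^2\ge\frac{\|d_x\|^2}{4K}+\frac{\beta\Delta^2}4,\qquad \|d_\lambda\|\le2\kappa(\Delta+\|d_x\|), \tag{3}$$

$$Q_J\le \frac{C\kappa^2}{\beta}\|d_x\|^2+4\|d_x\|\|d_\lambda\|. \tag{4}$$

The proof is in Appendix A.

### 2.3. Exactness and conditioning

**Proposition 2.2.** *The functions $P_1,P_2,P_3$ are exact. Moreover:*

(i) *$P_1$ is $\infty$-safe and $\chi(P_1)\le C(K\kappa^3+\kappa^4)$;*

(ii) *$P_2$ is $R$-safe and $\chi(P_2)\le CKR\kappa^2$;*

(iii) *$P_3$ is $\infty$-safe and $\chi(P_3)\le CK\kappa^2$.*

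*Proof.* We first bound the Hessians at the origin.

Point (i). The added term has Hessian $4\beta\kappa^2\|AWr\|^2\ge\beta\Delta^2$. By (3) and $\beta\ge1/K$, the smallest eigenvalue in the variables $(x,y)$ is at least $c/K$. By (4) and $\beta\ge1/\kappa$, the largest is at most $C(\kappa^2/\beta+\beta\kappa^4)\le C\beta\kappa^4$.

Point (ii). The added Hessian is $\beta\|r\|^2/2\ge\beta\Delta^2$, and $\|d_y\|\le2\sqrt\beta(\Delta+\|d_x\|)$. Hence the spectrum lies in $[c/K,CR\kappa^2]$.

Point (iii). The added Hessian is $2\|r/2-d_p\|^2+2\kappa^2\|Ad_p\|^2$. Projecting onto the range of $A^T$ shows that half of it is at least $\Delta^2/4$, so (3) applies. The other half controls $d_p$, because $\|r\|\le\|d_x\|+\sqrt2\Delta$. Hence the spectrum lies in $[c/K,C\kappa^2]$.

We next check exactness. At $x=0$, each bound term is a concave parabola in $g_i$, continued linearly on one side, and the added terms are quadratic in $y$. Thus each function $y\mapsto P_j(0,y)$ is its quadratic Taylor polynomial plus a convex function. It is strongly convex, and $\bar y=0$ is its only stationary point.

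Near the origin, $P_j-L$ vanishes to second order wherever $h=0$, $g=0$ and, for $P_3$, $p=0$. So the KKT pair of a slightly perturbed problem is stationary. This proves exactness.

Finally we check safety. The function $P_j(0,\cdot)$ does not depend on $H$, so only $\bar y=0$ needs to be considered. For feasible $x$ near $0$, choose $\lambda$ with $A(w\circ g)=0$, and put $p=w\circ g$. These vectors tend to zero with $x$. The added terms of $P_1$ and $P_3$ then vanish, and the bound terms are nonpositive. Hence $P_1,P_3\le f(x)$ at these points, with equality at the origin, which proves $\infty$-safety.

For $P_2$, suppose that $0$ is not a local solution. The reduced Hessian then has a unit eigenvector $d_x\in\ker A$ with eigenvalue $-\tau\in[-R,0)$. Choose $d_\lambda$ so that $r=-\tau d_x$. The curvature of $P_2$ in this direction is at most $-\tau+\tau^2/(2R)<0$. □

**Remark 1.** The eigenvalue bounds in point (i) use only the hypotheses of Proposition 2.1. They therefore hold for every piece of $P_1$ at such a KKT pair of a nonlinear problem, with active bounds and without strict complementarity.

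**Remark 2.** The weight and the scaling matter. Consider $P_0+\|\varphi\|^2$ with $y=\lambda$ and $H=I$, and let $A$ have both $1$ and $1/\kappa$ among its singular values. Along the singular vectors for $1/\kappa$, in the coordinates $\xi$ for $d_x$ and $r$, the Hessian is

$$\Big(\frac1{\varepsilon\kappa^2}-1\Big)\xi^2+2\xi r+\Big(\frac1{2\kappa^2}-\varepsilon\Big)r^2.$$

Positive definiteness forces $1/\varepsilon>2\kappa^4$, and the curvature in $\lambda$ is at most $1/(2\kappa^4)$. Along the singular value $1$, the curvature in $x$ is at least $1/\varepsilon$. The condition number is thus at least $4\kappa^8$ for every usable $\varepsilon$.

Additional products can be spent on polynomial preconditioning of the constraints, as in [14, 15].

**Proposition 2.3.** *With at most $q$ products and the same numbers of auxiliary variables, there are functions satisfying Proposition 2.2 with $\kappa$ replaced by $\nu=\kappa/q$ in the three bounds.*

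*Proof.* Let $j$ be the largest odd integer with $6j-4\le q$, so that $q/14\le j\le\kappa$. With $T_j$ the Chebyshev polynomial, set

$$\psi(s)=\frac1{2j}\int_0^s\Big(\frac{T_j(\tau)}\tau\Big)^2d\tau=s\,\pi(s^2),\qquad\deg\pi=j-1.$$

On $[0,1]$ we have $|T_j(\tau)|=|\sin(j\arcsin\tau)|\le\min\{j\tau,1\}$. For $\tau\le1/j$ we also have $T_j(\tau)^2\ge\frac25j^2\tau^2$. Hence $\psi$ maps $[1/\kappa,1]$ into $[j/(5\kappa),1]$.

The equivalent constraints $\pi(AA^T)Ax=0$ are therefore admissible with parameter $5\kappa/j\le70\nu$, and we apply Proposition 2.2 to them. Their value costs $2j-2$ products. Each of the two products with their Jacobian costs $2j-1$. □

## 3. A family of test problems

In Sections 3 and 4, $P$ is an arbitrary exact merit function with $\chi=\chi(P)<\infty$. We assume $m\ge3q+3$ and $n>2m$, and put $D=q+1$.

### 3.1. The Hessian of a general merit function

Let $\Phi_A(x,y,f,g,h)$ be the output of Definition 1 when the Jacobian is $A$ and the five components of $\zeta$ are treated as independent arguments. Subscripts $x,y,f,g,h$ denote partial gradients. Fix an admissible matrix $A_*$.

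**Proposition 3.1.** *There exist $\bar y\in\mathbb R^k$, a number $\theta$, linear maps $V_j$, a quadratic form $\Theta$, and a list of at most $2q+1$ products of $A_*$ or $A_*^T$ with fixed vectors, with the following properties. Call $A$ compatible if it reproduces the listed products, and define*

$$b_0=Ax,\qquad b_j=A^{(j)}V_j(x,g,y,b_0,\dots,b_{j-1}),\qquad G_A[x,g,y]=\Theta[x,g,y,b_0,\dots,b_q]. \tag{5}$$

(i) *For compatible $A$ and symmetric $H$, the point $(0,\bar y)$ is stationary for $P$ on $\mathrm{QP}(H,A)$, with Hessian*

$$Q_{H,A}[x,y]=\theta x^THx+G_A[x,Hx,y]. \tag{6}$$

(ii) *If $A$ is also admissible, there is a linear map $Y:\ker A\times\operatorname{range}A^T\to\mathbb R^k$ such that*

$$G_A\big((x_0,v,Y(x_0,v)),(x,g,y)\big)=-\theta v^Tx\quad\text{for all }x,g,y. \tag{7}$$

*Proof.* Point (i). For $\mathrm{QP}(H,A_*)$, stationarity of $(0,\bar y)$ means

$$\Phi_y=0,\qquad \Phi_x+H\Phi_g+A_*^T\Phi_h=0.$$

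By exactness, each $H$ with $I/K\prec H\prec I$ has such a $\bar y$, and it is a strict local minimizer of $\Phi_{A_*}(0,\cdot,0,0,0)$. There are at most countably many strict local minimizers. One with $\Phi_g\ne0$ can serve only a proper affine subspace of matrices $H$. We can therefore choose $\bar y$ with $\Phi_g=0$ and $\Phi_x+A_*^T\Phi_h=0$.

We now use the adjoint construction of automatic differentiation [12]. Put

$$\Xi(\zeta,b)=\Psi(\zeta,b)+\sum_{j=1}^q\mu_j^T\big(A_*^{(j)}U_j(\zeta,b_1,\dots,b_{j-1})-b_j\big).$$

Choose $\mu_q,\dots,\mu_1$ successively so that $\nabla_b\Xi=0$ at the evaluation for $\bar\zeta=(0,\bar y,0,0,0)$. List the $q$ products made in that evaluation, the $q$ products $(A_*^{(j)})^T\mu_j$, and $A_*^T\Phi_h$.

For compatible $A$, the evaluation at $\bar\zeta$ is unchanged. Also $\Phi_A(\zeta)=\Xi(\zeta,b(\zeta))$ for all $\zeta$, where $b(\zeta)$ is computed with $A$. Since $\nabla_b\Xi=0$, the gradient of $\Phi_A$ at $\bar\zeta$ does not depend on $A$. Its Hessian is $\nabla^2\Xi$ applied to the first variations of $(\zeta,b)$. The chain rule gives (5) and (6), with $\theta=\Phi_f$.

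Point (ii). For small $(x_0,v)$, take the objective

$$\tfrac12(x-x_0)^TH(x-x_0)+v^T(x-x_0),\qquad H\in\{I,I/2\}.$$

The solution is $x_0$, so the stationary point near $(0,\bar y)$ has the form $(x_0,y)$. Here $y$ is the locally unique solution of $\Phi_y(x_0,y,0,v,0)=0$. It is a $C^1$ function of $(x_0,v)$ and does not depend on $H$. Stationarity for both choices of $H$ gives

$$\Phi_y=0,\qquad\Phi_g=0,\qquad\Phi_x+A^T\Phi_h=-\Phi_fv.$$

Differentiation at $(x_0,v)=0$ gives (7). □

### 3.2. A freely variable constraint

In the spirit of the resisting oracles of [13], we free one constraint while retaining the largest eigenvalue. This lets us compare eigenvalues that belong to different test problems.

**Proposition 3.2.** *There exist $\Lambda>0$, an orthogonal decomposition $\mathbb R^n=X\oplus Z$ with $\dim X\le m+3q+2$, a unit vector $e$, a matrix $A_0$ with $e^TA_0=0$ and $A_0Z=0$, and an operator $H_X$ on $X$, with the following properties.*

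*For every $a\in Z$, the matrix $A(a)=A_0+ea^T$ is compatible. If $1/\kappa\le\|a\|\le1$, it is admissible, and for symmetric $H'$ on $Z$ and $H=H_X\oplus H'$:*

(i) *$\lambda_{\max}(Q_{H,A(a)})\ge\Lambda$, with equality if $I/K\preceq H'\preceq I$;*

(ii) *if $\|H'\|\le1$ and $H'\succeq I/K$ on $Z\cap a^\perp$, then $(H,A(a))\in\mathcal C(\kappa,K)$ and $\lambda_{\min}(Q_{H,A(a)})\ge\Lambda/\chi$.*

*Proof.* Let $\Lambda$ be the maximum of $\lambda_{\max}(Q_{H,A})$ over compatible admissible $A$ and $I/K\preceq H\preceq I$. By compactness it is attained, say at $(\hat H,\hat A)$ with unit eigenvector $(\hat x,\hat y)$.

Extend the list by the $q+1$ products that (5) makes with $\hat A$ at $(\hat x,\hat H\hat x,\hat y)$. The list now has at most $3q+2<m$ entries, each of the form $\hat Au$ or $\hat A^Tv$. Choose a unit vector $e$ orthogonal to all these vectors $\hat Au$ and $v$, and put $A_0=(I-ee^T)\hat A$. By interlacing, $A_0$ has $m-1$ nonzero singular values, all in $[1/\kappa,1]$.

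Let $X$ be spanned by the listed vectors $u$ (which include $\hat x$), by $\hat H\hat x$, and by the range of $A_0^T$. Let $H_X$ be the compression of $\hat H$ to $X$. For $a\in Z$, the matrix $A(a)$ reproduces the extended list, and $H\hat x=\hat H\hat x$. Hence $Q_{H,A(a)}[\hat x,\hat y]=\Lambda$. Finally,

$$A(a)A(a)^T=A_0A_0^T+\|a\|^2ee^T,\qquad\ker A(a)=(X\cap\ker A_0)\oplus(Z\cap a^\perp).$$

These identities and the definitions of $\Lambda$ and $\chi$ give the assertions. □

From now on we write $G_a$ for $G_{A(a)}$. By (5), it is a polynomial in $a$ of degree at most $2D$.

### 3.3. A bound for any number of auxiliary variables

We use Markov's inequality [3]: on an interval of length $l$, a real polynomial $\pi$ of degree at most $N$ satisfies $\max|\pi'|\le(2N^2/l)\max|\pi|$. The next bound is the counterpart for merit functions of those in [14, 15].

**Proposition 3.3.** *For every $k$, we have $\chi\ge cK\nu^2$.*

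*Proof.* Take orthonormal $d,d'\in Z$. Put $a=d'/\kappa+sd$ with $s^2\le1/2$, and $H'=I-(1-1/K)dd^T$. The Hessian $Q(s)$ is a matrix polynomial of degree at most $2D$, with spectrum in $[\Lambda/\chi,\Lambda]$.

Add $\tau d^Tx$ to the objective. The solution $x(\tau)$ satisfies

$$d^Tx'(0)=-\frac{\kappa^{-2}}{s^2+t_0},\qquad t_0=\frac1{K\kappa^2}.$$

By exactness, $x'(0)$ is also the $x$-component of $-Q(s)^{-1}\partial_\tau\nabla P$. The last factor is polynomial in $s$, since it represents the linear form

$$(x,y)\mapsto\theta d^Tx+G_a((0,d,0),(x,Hx,y)).$$

Hence $\det Q(i\sqrt{t_0})=0$. Let $z$ be a complex unit null vector of this matrix, and write the even part of the real polynomial $z^*Q(s)z$ as $\pi(s^2)$. Then $\deg\pi\le D$, $\pi(-t_0)=0$, and $\Lambda/\chi\le\pi\le\Lambda$ on $[0,1/2]$.

Markov's inequality gives $|\pi^{(j)}(0)|\le(4D^2)^j\Lambda$. Since $D^2t_0\le9/8$, Taylor's formula yields

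$$\Lambda/\chi\le\pi(0)\le\Lambda\big(\exp(4D^2t_0)-1\big)\le C\Lambda D^2t_0.\qquad\square$$

## 4. Connections between safety and conditioning

We now assume in addition that $P$ is $R$-safe and that

$$n\ge2m+14q(k+q). \tag{8}$$

The first step shows that, on a large subspace, safety limits the weight that $P$ can place on the squared gradient of $f$.

**Proposition 4.1.** *We have $\theta>0$. For every $a\in Z$ with $1/\kappa\le\|a\|\le1$, there is a subspace $\mathcal N(a)\subseteq Z\cap a^\perp$, of codimension at most $2m+6D+3k$ in $\mathbb R^n$, such that*

$$G_a((d,0,0),\cdot)=0,\qquad G_a[0,d,0]\le\theta\|d\|^2/R\qquad\text{for all }d\in\mathcal N(a). \tag{9}$$

*Proof.* Let $\mathcal N_1=\{x\in Z\cap a^\perp:Y(x,0)=0\}$. Its codimension is at most $m+3D+k<n$. By (7), the first identity in (9) holds on $\mathcal N_1$.

Consider matrices $H=H_1\oplus I$ on $\mathcal N_1\oplus\mathcal N_1^\perp$. Then

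$$Q_{H,A(a)}[x_1+x_2,y]=\theta x_1^TH_1x_1+\theta\|x_2\|^2+G_a[x_2,H_1x_1+x_2,y].$$

The block in $(x_2,y)$ does not depend on $H_1$. It is positive definite by exactness at $H=I$. Eliminating it leaves the Schur complement $\theta H_1+H_1SH_1$, where $S$ is symmetric and independent of $H_1$. In particular, $\theta I+S\succ0$.

Suppose first that $R<\infty$. Let $d$ be a unit eigenvector of $S$ with eigenvalue $\tau$, and take $H_1=I-(1+R)dd^T$. Then $\|H\|=R$ and $0$ is not a local solution.

The Schur complement is block diagonal. It is positive definite on $d^\perp$ and equals $-\theta R+\tau R^2$ on $d$. Safety therefore forces $\tau\le\theta/R$. Together with $\theta+\tau>0$, this gives $\theta>0$ and $S\preceq(\theta/R)I$. For $R=\infty$, apply this argument to every finite $R$.

Let $\mathcal N(a)$ consist of the $d\in\mathcal N_1$ such that $G_a((0,d,0),(x_2,x_2,y))=0$ for all $x_2\in\mathcal N_1^\perp$ and all $y$. This imposes at most $m+3D+2k$ further linear conditions. On this subspace $G_a[0,d,0]=d^TSd$. □

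After dividing $P$ and $\Lambda$ by $\theta$, we may assume $\theta=1$. The next statement, proved in Appendix B, reduces the analysis to a single scalar parameter.

**Proposition 4.2.** *There is a unit vector $d\in Z$ such that, for all real $s$ and with $t=s^2$,*

$$\begin{aligned}G_{sd}[\xi d,\eta d,y]={}&t\alpha_1(t)\xi^2+2t\alpha_2(t)\xi\eta+(\gamma+t\alpha_3(t))\eta^2\\&+2s\big(\xi\ell(t)+\eta\delta(t)\big)^Ty+y^TB(t)y,\end{aligned} \tag{10}$$

*where $\gamma\le1/R$ is a constant. The scalars $\alpha_i$ and the vectors $\ell,\delta$ are polynomials of degree less than $D$, and the symmetric matrix $B$ is a polynomial of degree at most $D$.*

We can now prove the main lower bound.

**Proposition 4.3.** *If $P$ is exact and $R$-safe, $m\ge3q+3$ and (8) holds, then*

$$\chi\ge c\min\{KR\nu^2,\ K\nu^3+\nu^4\}.$$

*Proof.* If $\kappa<4D$, then $\nu\le6$ and Proposition 3.3 suffices. Assume $\kappa\ge4D$, and put $t_0=\kappa^{-2}$ and $t_1=2t_0$.

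*Step 1: bounds on the coefficients.* Take $t\in[t_0,1]$ and $H'=\tau I$ with $\tau\in[1/2,1]$. Proposition 3.2 gives

$$0\le\tau\xi^2+G_{sd}[\xi d,\tau\xi d,y]\le\Lambda(\xi^2+\|y\|^2),\qquad B(t)\succeq(\Lambda/\chi)I. \tag{11}$$

Using three values of $\tau$, we find that

$$|t\alpha_1|,\quad|1+2t\alpha_2|,\quad|\gamma+t\alpha_3|,\quad\sqrt t\,\|\ell\|,\quad\sqrt t\,\|\delta\|,\quad\|B\|$$

are all at most $C\Lambda$ on $[t_0,1]$.

For a polynomial $\pi$ of degree at most $2D$, Markov's inequality gives $\|\pi'\|_\infty\le8D^2\|\pi\|_\infty$, with norms taken on $[0,1]$. Since $8D^2t_0\le1/2$, it follows that

$$\|\pi\|_\infty\le2\max_{[t_0,1]}|\pi|,\qquad\|(\pi-\pi(0))/t\|_\infty\le8D^2\|\pi\|_\infty.$$

Apply this to the three scalar polynomials above, to $t\|\ell\|^2$ and $t\|\delta\|^2$, and to $y^TBy$. On $[0,1]$ we obtain

$$|\alpha_i|\le CD^2\Lambda,\qquad\|\ell\|,\|\delta\|\le CD\Lambda,\qquad\|B\|\le C\Lambda. \tag{12}$$

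*Step 2: consequences of exactness.* Put $z(t)=-B(t)^{-1}\delta(t)$ for $t\in[t_0,1]$. Apply (7) with $x_0=0$ and $v=d$. Comparing the coefficients of $y$, $\eta$ and $\xi$ gives

$$Y(0,d)=sz(t),\qquad z^TBz=\frac\gamma t+\alpha_3,\qquad\alpha_2+\ell^Tz=-\frac1t. \tag{13}$$

In (11), take $\tau=1$ and replace $y$ by $y+\xi Y(0,d)$. By (7), the result is $G_{sd}[\xi d,0,y]\ge\xi^2\ge0$. Therefore

$$(\ell^Ty)^2\le\alpha_1\,y^TBy\le CD^2\Lambda\,y^TBy\qquad\text{for all }y\text{ and }t\in[t_0,1]. \tag{14}$$

*Step 3: a direction of small curvature.* Put $z_1=z(t_1)$, $Y_1=\sqrt{t_1}\,z_1$ and $a=\sqrt{t_1}\,d$. Choose a unit vector $d'\in\mathcal N(a)$. Define

$$H'd'=d'/K+d/2,\qquad H'd=d'/2,$$

and let $H'$ be the identity on the rest of $Z$. This operator satisfies the hypotheses of Proposition 3.2(ii). By (6), (7) and (9),

$$Q_{H,A(a)}[d',Y_1/2]=\frac1K+\frac{G_a[0,d',0]}{K^2}\le\frac2K.$$

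Consequently,

$$\chi\ge\tfrac12K\Lambda\big(1+\|Y_1\|^2/4\big). \tag{15}$$

*Step 4: the cubic term.* Put $M=D+\|z_1\|$, and define the polynomials

$$F=\alpha_3+2\delta^Tz_1+z_1^TBz_1,\qquad E=\alpha_2+\ell^Tz_1.$$

By (12) and Markov's inequality, $|F''|\le CD^4\Lambda M^2$ and $|E'|\le CD^3\Lambda M$ on $[0,1]$. By (13),

$$(z_1-z(t))^TB(t)(z_1-z(t))=F(t)+\gamma/t.$$

The left side and its derivative vanish at $t_1$. On $[t_0,t_1]$, the bound $\gamma\le1/R$ gives $(\gamma/t)''\le2\kappa^6/R$. Taylor's formula therefore yields

$$(z_1-z(t_0))^TB(t_0)(z_1-z(t_0))\le C\kappa^{-4}D^4\Lambda M^2+\kappa^2/R.$$

Combining this with the last identity in (13) and with (14), we get

$$\frac{\kappa^2}2=E(t_1)-E(t_0)+\ell(t_0)^T(z_1-z(t_0))\le\frac{CD^3\Lambda M}{\kappa^2}+CD\kappa\sqrt{\Lambda/R}.$$

Thus either $\Lambda\ge cR\nu^2$ or $\Lambda M\ge c\kappa\nu^3$. Since $M\le\kappa(1+\|Y_1\|)$, inequality (15) gives

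$$\chi\ge c\min\{KR\nu^2,K\nu^3\}. \tag{16}$$

*Step 5: the quartic term.* The function $z$ is rational, so the last two identities in (13) hold as identities of rational functions. The last one shows that $z$ has a pole at $0$, say of order $j\ge1$.

Put $v(t)=t^jz(t)$ and $v_0=v(0)\ne0$. Then

$$Bv=-t^j\delta,\qquad v^TBv=t^{2j-1}(\gamma+t\alpha_3).$$

Hence $B(0)v_0=0$. Moreover, $v_0^TB'(0)v_0$ equals $\gamma$ if $j=1$, and $0$ if $j>1$. With $\omega=t_0D^4\Lambda\|v_0\|^2$, Taylor's formula and Markov's inequality give

$$v_0^TB(t_0)v_0\le t_0\,v_0^TB'(0)v_0+Ct_0\omega. \tag{17}$$

If $j>1$ or $\omega\ge1/R$, the right side of (17) is at most $Ct_0\omega$. Then (11) implies $\chi\ge c\nu^4$.

Otherwise $j=1$ and $\omega<1/R$, so the right side is at most $Ct_0/R$. In this case (13) gives $\ell(0)^Tv_0=-1$. By (12), (14) and Markov's inequality,

$$1\le|\ell(t_0)^Tv_0|+Ct_0D^3\Lambda\|v_0\|\le CD\sqrt{t_0\Lambda/R}+CD\sqrt{t_0\Lambda\omega}\le CD\sqrt{t_0\Lambda/R}.$$

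Thus $\Lambda\ge cR\nu^2$, and (15) gives $\chi\ge cKR\nu^2$.

In both cases $\chi\ge c\min\{KR\nu^2,\nu^4\}$. Together with (16), this completes the proof. □

## 5. The overall result

Let $\chi^*$ be the infimum of $\chi(P)$ over all exact, $R$-safe merit functions with at most $k$ auxiliary variables and at most $q$ products, in the sense of Definitions 1–3. The symbol $\asymp$ denotes equality up to absolute constant factors.

**Proposition 5.1.** *Let $K\ge2$, $1\le R\le\infty$, $2\le q\le\kappa$, $m\ge3q+3$ and $n>2m$, and put $\nu=\kappa/q$.*

(i) *If $k\ge m$ and $n\ge2m+14q(k+q)$, then*

$$\chi^*\asymp\min\{KR\nu^2,\ K\nu^3+\nu^4\}.$$

(ii) *If $k\ge n+m$, then $\chi^*\asymp K\nu^2$ for every $R$, including $R=\infty$.*

*Proof.* Point (i). The lower bound is Proposition 4.3. The upper bound is attained by the better of the preconditioned versions of $P_1$ and $P_2$ in Proposition 2.3, using $P_1$ when $R=\infty$.

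Point (ii). The lower bound is Proposition 3.3. The upper bound is attained by the preconditioned version of $P_3$. □

## 6. Conclusions

For $q=2$, $m\ge9$ and $n\ge30m+56$, the function of [7] can be improved from a worst-case condition number of at least $4\kappa^8$ to the order $K\kappa^3+\kappa^4$. It suffices to weight one term and rescale the multipliers. No function in our model with the same three features has a better order. The order $K\kappa^2$ becomes available if one relies on a curvature bound to exclude false minimizers, or adds $n$ variables. For fixed $q$ and $n\gg m$, an $\infty$-safe function needs a number of auxiliary variables proportional to $n$ to obtain that improvement.

Our results concern local exactness and condition numbers at the solution. We make no claim about global exactness or iteration counts. The model excludes formulas that use Hessian products, and inner procedures that are not smooth at the solution. The range of $k$ between the two cases of Proposition 5.1 remains open.

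## Appendix

### A. Proof of Proposition 2.1

We first verify (2). The lower bound term for the index $i$ has two branches:

$$-\rho_i(1+x_i)+\frac{(1+x_i)^2}{2\varepsilon(2+x_i)}\qquad\text{and}\qquad-\frac\varepsilon2(2+x_i)\rho_i^2.$$

If $\bar x_i=-1$, then $\rho_i=g_i+O((1+x_i)^2)$, and the upper bound term is $O((1+x_i)^4)$. The first branch has Hessian $-2r_i(d_x)_i+(d_x)_i^2/\varepsilon$. The second can occur nearby only if the multiplier is zero, and it then has Hessian $-\varepsilon r_i^2$. The case $\bar x_i=1$ is symmetric.

For a free variable, $g_i=0$ at the KKT pair and both terms are on their second branch. Since $\rho_i^2+\sigma_i^2\le g_i^2$, they contribute $-\varepsilon_ir_i^2$ with $0\le\varepsilon_i\le3\varepsilon$. This proves (2).

Put $\tilde A=AW^{1/2}$, so that $\|\tilde A^+\|\le2\kappa$. Note that $W\preceq I/2$ and that $W$ vanishes on $J$. Define

$$\omega^2=\|Ad_x\|^2+\|d_J\|^2,\qquad v=\tilde A^+A(d_x-d_J),\qquad d_R=d_J+W^{1/2}v,\qquad d_N=d_x-d_R.$$

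Then $\|v\|\le3\kappa\omega$ and $\|d_R\|\le4\kappa\omega$. The vector $d_N$ belongs to the subspace $N$ of vectors in $\ker A$ that vanish on $J$. Hence $E:=d_N^THd_N\ge\|d_N\|^2/K$. Since $d_\lambda^TAd_x=(r-Hd_x)^Td_R$, formula (2) becomes

$$Q_J=E-d_R^THd_R+2r^TW^{1/2}v+\frac{\omega^2}\varepsilon-\sum_{i\notin J}\varepsilon_ir_i^2.$$

As $v$ lies in the range of $\tilde A^T$, the cross term satisfies

$$2|r^TW^{1/2}v|\le6\kappa\omega\Delta\le\frac\beta2\Delta^2+\frac{18}\beta\kappa^2\omega^2.$$

Let $r_N$ be the orthogonal projection of $r$ onto $N$. It equals the projection of $Hd_x$, so $\|r_N\|\le\sqrt E+4\kappa\omega$. Outside $J$ we have $r=r_N+A^T\mu$ for some $\mu$, and therefore $W^{1/2}r=W^{1/2}r_N+\tilde A^T\mu$. Projecting onto the range of $\tilde A^T$ gives $\|\mu\|\le2\kappa(\Delta+\|r_N\|)$. It follows that

$$\sum_{i\notin J}\varepsilon_ir_i^2\le27\varepsilon\kappa^2(\Delta+\|r_N\|)^2\le\frac\beta4\big(\Delta^2+E+16\kappa^2\omega^2\big).$$

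Collecting the terms, we obtain

$$Q_J+\beta\Delta^2\ge\frac34E+\Big(\frac{382}\beta-20\Big)\kappa^2\omega^2+\frac\beta4\Delta^2\ge\frac{3\|d_N\|^2}{4K}+\|d_R\|^2+\frac\beta4\Delta^2.$$

This implies the first inequality in (3). The second follows by projecting $\tilde A^Td_\lambda=W^{1/2}(r-Hd_x)$ onto the range of $\tilde A^T$. Finally, (4) follows from (2) and $\|r\|\le\|d_x\|+\|d_\lambda\|$. □

### B. Proof of Proposition 4.2

Call a product in (5) *right* if it uses $A$, and *left* if it uses $A^T$. Let $u_j$ be the vector being multiplied, with $u_0=x$.

Fix a unit vector $a_*\in Z$ and require $d\in\mathcal N(a_*)$. Run (5) with $A_0$ on the inputs $(d,0,0)$ and $(0,d,0)$. In both runs, require $a_*^Tu_j=0$ for every right product and $e^Tu_j=0$ for every left product. These are at most $2D$ linear conditions on $d$. Under them, the runs with $A_0$ and $A(a_*)$ coincide, and (9) gives

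$$G_0[\xi d,\eta d,0]=\gamma\eta^2,\qquad\gamma\le\|d\|^2/R. \tag{18}$$

Next, run (5) with $A_0$ on $(\xi d,\eta d,y)$, but add $p_je$ to the output of each right product and $o_jd$ to the output of each left product. For the moment, $p_j$ and $o_j$ are free scalars. Every vector in this run is the sum of two parts:

- a *primal part*, which is linear in $(\xi,\eta,o)$ and linear in $d$;
- a *dual part*, which is linear in $(y,p)$ and independent of $d$.

There are at most $D+1$ primal scalars and $k+D$ dual scalars. We impose the following conditions, for all values of these scalars.

1. For each right product, $d$ is orthogonal to the dual part of $u_j$.
2. For each left product, $e$ is orthogonal to the primal part of $u_j$.
3. The primal and dual parts of the argument of $\Theta$ are orthogonal for its bilinear form.

All these conditions are linear and homogeneous in $d$. Their numbers are at most $D(k+D)$, $D^2-1$ and $(D+1)(k+D)$. Including the earlier conditions, the total is at most

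$$2m+(2q+6)k+3q^2+15q+11,$$

which is less than $n$ by (8). So some unit vector $d$ satisfies them all.

The run with $A(sd)$ is obtained by setting $p_j=s\,d^Tu_j$ and $o_j=s\,e^Tu_j$ successively. By condition 1, $p_j$ is $s$ times a linear function of $\xi$, $\eta$ and the earlier $o_i$. By condition 2, $o_j$ is $s$ times a linear function of $y$ and the earlier $p_i$.

By induction, replacing $(s,y)$ with $(-s,-y)$ changes the sign of every $p_j$ and leaves every $o_j$ unchanged. By condition 3, it therefore leaves $G_{sd}[\xi d,\eta d,y]$ unchanged.

Thus the coefficients coupling $(\xi,\eta)$ with $y$ are odd in $s$, and all the others are even. They have degree at most $2D$ in $s$. Together with (18), this gives (10). □
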